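\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Control-Variate Augmented Lagrangian Method for\\ Degenerate Strongly Convex Stochastic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth strongly convex stochastic programs over a polytope, with finitely many convex expectation constraints and gradient noise that is H\"older continuous in mean square. We show that a one-pass augmented Lagrangian method finds the solution and a multiplier with mean squared error $\mathcal O(1/N)$ from $N$ samples whenever a Lagrange multiplier with a known norm bound exists. No constraint qualification, strict complementarity or dual strong concavity is required. The constant necessarily depends on the problem: the minimax rate is $N^{-1/2}$, and the method attains it as well. Under Slater's condition and twice differentiability at the solution, the method is asymptotically equivalent to sample average approximation (SAA). In this setting we also determine the optimal risk averaged over widening local perturbations of the distribution. Unless the limit law is zero, the ratio of the risk of SAA to this optimum tends either to $1$ or to $\sqrt2$. For nonsingular noise and a nonzero critical cone, the second case occurs exactly when the multiplier is not unique. Averaging the method over half-samples brings the ratio arbitrarily close to $1$ in both cases.
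\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the stochastic program with expectation constraints
\begin{equation}\label{nlp}
\begin{aligned}
&\min_{x\in X}\ f(x):=\E F(x,\xi),\\
&\ \text{s.t.}\ \ h_j(x):=\E H_j(x,\xi)\le 0,\quad j=1,\dots,M.
\end{aligned}
\end{equation}
Here $X\subset\R^n$ is a compact convex set with an easy projection, the integrands are convex in $x$, and $f$ is strongly convex. The distribution $P$ of $\xi$ is known only through independent samples $\xi_1,\dots,\xi_N$. We measure the error by $\E\|x-x^*\|^2$, where $x^*$ is the solution. Our interest is in problems that violate the usual nondegeneracy conditions, as the following three do.

\textbf{More constraints than variables.} If $h$ is affine and $M>n$, the dual function is affine along some directions, so it is not strongly concave.

\textbf{No strictly feasible point.} The constraints $\E(x+b_1)\le0$ and $\E(-x+b_2)\le0$, with independent standard normal $b_1,b_2$, say that $x=0$. The sample average approximation (SAA), which replaces expectations by sample means, is infeasible with probability $1/2$ for every $N$.

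\textbf{A constraint with two independent sources.} Let $A_1,A_2,b_1,b_2$ be independent standard normal variables, and consider
\begin{equation}\label{example}
\min_{x\in[-1,1]^2}\ \tfrac12\|x\|^2-x_2\quad\text{s.t.}\quad \E(x_2+A_jx_1+b_j)\le0,\quad j=1,2.
\end{equation}
Slater's condition holds, $x^*=0$, and the multipliers form a segment. The SAA solution, multiplied by $\sqrt N$, converges in law to $(-A_j,-b_j)$, where $j$ is the index of the larger $b_j$. This is a discontinuous function of the noise.

For strongly convex problems with deterministic constraints, stochastic approximation \cite{RM} is well developed. Xu \cite{Xu20} obtains the error $\mathcal O(\log N/N)$. The constraint extrapolation method of Boob, Deng and Lan \cite{BDL} has complexity $\mathcal O(1/\varepsilon)$, but this becomes $\mathcal O(1/\varepsilon^2)$ when constraint values are sampled. Wang and Ding \cite{WD} propose a Robbins--Monro augmented Lagrangian method with prescribed inner iteration counts. They prove the complexity $\mathcal O(1/\varepsilon^{1+q})$, $q>0$, for the primal and dual errors, assuming among other things that the dual function is strongly concave. They name stochastic constraints and the weakening of that assumption as open issues. One obstacle is that sampled constraint values bias the augmented Lagrangian iteration; see \cite{LCXX}.

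A finer question is whether a method makes the best possible use of its samples. For averaged stochastic gradients this goes back to Polyak and Juditsky \cite{PJ}. Duchi and Ruan \cite{DR} answer it under linear independence of the active gradients and strict complementarity, and Davis, Drusvyatskiy and Jiang \cite{DDJ} do so in the presence of an active manifold. In these settings the limit law is Gaussian and SAA is asymptotically optimal, although it can be poor for finite $N$ \cite{JP}. Non-Gaussian limits of SAA are known from the work of Shapiro \cite{S88,S89} and of King and Rockafellar \cite{KR}; see also \cite{BS}. The classical efficiency theory does not apply to such limits \cite{HP}. To the best of our knowledge, it was not known for degenerate problems of the form \eqref{nlp} whether a one-pass first-order method can match SAA, or whether SAA is optimal.

We answer these questions with a control-variate augmented Lagrangian method (CVALM). Throughout, $f$ and $h$ are smooth, the gradient noise is H\"older continuous in mean square, and a multiplier with a known norm bound exists (Assumptions \ref{as:basic} and \ref{as:noise}). The contributions are as follows.
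\begin{itemize}
\item[1)] If $X$ is a polytope, the primal and dual mean squared errors of CVALM are $\mathcal O(1/N)$ on every such problem, with no constraint qualification (Theorem \ref{thm:rate}). This resolves both issues raised in \cite{WD}. More precisely, the primal error is of order $\min\{1/(\alpha N),N^{-1/2}\}$ for a dual growth constant $\alpha\le1$, which the method does not need to know. This order is minimax optimal (Proposition \ref{prop:lower}).
\item[2)] If in addition Slater's condition holds and $f,h$ are twice differentiable at $x^*$ (Assumption \ref{as:slater}), the outputs of CVALM and SAA differ by $o_P(N^{-1/2})$ (Theorem \ref{thm:saa}).
\item[3)] Under the same assumptions, and for a nonzero limit law, we find the optimal locally averaged risk. SAA either attains it or exceeds it by exactly the factor $\sqrt2$, and averaging CVALM over half-samples comes arbitrarily close to it (Theorem \ref{thm:eff}). Proposition \ref{prop:crit} gives conditions on the multipliers for each case.
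\end{itemize}

Several ingredients come from earlier work. Frostig et al.\ \cite{FGKS} use control variates to compete with SAA in one pass on unconstrained problems. Zhang and Xiao \cite{ZX} use control variates with a first-order correction in prox-linear methods. Our inner step is a linearized augmented Lagrangian step \cite{Xu21}, and taking many inner steps on one linearization is the sliding idea used by Zhang and Lan \cite{ZL}. B\"uhlmann and Yu \cite{BY} explain how averaging over subsamples smooths a discontinuous estimator.

Section \ref{sec:lalm} contains the deterministic tools. Section \ref{sec:cvalm} presents the method and its rate, Section \ref{sec:eff} develops the efficiency theory, and Section \ref{sec:concl} concludes.

\section{LALM: Linearized augmented Lagrangian method}\label{sec:lalm}

Norms are Euclidean (Frobenius for matrices) unless marked otherwise. We write $\Pi$ for the metric projection, $D_X$ for the diameter of $X$, $f^*=f(x^*)$, and $l(x,y)=f(x)+\ip{y}{h(x)}$. A multiplier is a vector $y\ge0$ such that $\ip{y}{h(x^*)}=0$ and $x^*$ minimizes $l(\cdot,y)$ over $X$.

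\begin{assumption}\label{as:basic}
On an open convex set $O\supset X$, the functions $F$ and $H_j$ are convex in $x$ and integrable in $\xi$, $f$ is $\mu$-strongly convex, and $\nabla f$ and $\nabla h_j$ are Lipschitz with constants $L_f$ and $L_h$. Problem \eqref{nlp} is feasible and has a multiplier with $\|y\|_1\le R$, where $R>0$.
\end{assumption}

Fix $\beta\ge L_f+RL_h$. Let $Y=\{y\ge0:\|y\|_1\le R\}$, let $Y^*$ be the set of multipliers in $Y$, and let $g(y)=\min_{x\in X}l(x,y)$. We denote by $\alpha\ge0$ any constant such that
\begin{equation}\label{growth}
f^*-g(y)\ge\frac\alpha2\dist(y,Y^*)^2\qquad\forall\,y\in Y.
\end{equation}
The value $\alpha=0$ is always allowed, and quotients by $\alpha$ are then read as $+\infty$.

We shall use Hoffman's bound \cite{Hof}: for each matrix $W$ there is a constant $C$ such that $\dist(x,\{x':Wx'\le w\})\le C\|(Wx-w)_+\|$ whenever the set is nonempty. The first lemma is a global form of a familiar error bound; cf.\ \cite{HG}.

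\begin{lemma}\label{lem:growth}
If Assumption \ref{as:basic} holds and $X$ is a polytope, then \eqref{growth} holds with some $\alpha>0$.
\end{lemma}
\begin{proof}
Let $\vartheta(y)=-\ip{y}{h(x^*)}+\max_{x\in X}\ip{\nabla_xl(x^*,y)}{x^*-x}$. Both terms are nonnegative on $Y$, and $Y^*=\{y\in Y:\vartheta(y)\le0\}$. Since $\vartheta$ is a maximum of finitely many affine functions, Hoffman's bound gives $\vartheta\ge c_0\dist(\cdot,Y^*)$ on $Y$ for some $c_0>0$. If $x$ attains the maximum, then for $t\in[0,1]$,
\[
g(y)\le l(x^*+t(x-x^*),y)\le f^*-t\vartheta(y)+\tfrac12\beta D_X^2t^2.
\]
Take $t=\vartheta(y)/C_0$ with $C_0>\max\{\beta D_X^2,\max_Y\vartheta\}$. This gives \eqref{growth} with $\alpha=c_0^2/C_0$.
\end{proof}

To first order, sampling adds affine functions to $f$ and $h$. For a \emph{tilt} $\theta=(a,A,b)\in\R^n\times\R^{M\times n}\times\R^M$, define
\[
\tau_\theta(x,y)=\ip{a+A^Ty}{x-x^*}+\ip{b}{y},\qquad l_\theta=l+\tau_\theta,\qquad \eta(\theta)=\|a\|+R\|A\|.
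\]
Let $x(\theta)$ be the minimizer over $X$ of $\phi_\theta=\max_{y\in Y}l_\theta(\cdot,y)$, and let
\[
\Gap_\theta(x,y)=\phi_\theta(x)-\min_{x'\in X}l_\theta(x',y)\ \ge\ \frac\mu2\|x-x(\theta)\|^2 .
\]
The function $l_\theta$ has a saddle point on $X\times Y$. Its first component is $x(\theta)$, and the gap vanishes there.

\begin{lemma}\label{lem:stab}
Under Assumption \ref{as:basic}, for every $\theta$ and $(x,y)\in X\times Y$,
\[
\|x-x^*\|^2+\frac\alpha\mu\dist(y,Y^*)^2\le\frac4\mu\Gap_\theta(x,y)+\frac{12\eta(\theta)^2}{\mu^2}+\frac8\mu\min\Big\{\frac{\|b\|^2}\alpha,R\|b\|\Big\}.
\]
\end{lemma}
\begin{proof}
Put $\Gamma=f^*-g(y)$, $y'=\Pi_{Y^*}(y)$ and $\eta=\eta(\theta)$, and let $x'$ minimize $l(\cdot,y)$ over $X$. Strong convexity gives $l(x,y')\ge f^*+\frac\mu2\|x-x^*\|^2$ and $\frac\mu2\|x'-x^*\|^2\le l(x^*,y)-g(y)\le\Gamma$. Since $l_\theta(x,y')-l_\theta(x',y)\le\Gap_\theta(x,y)$, we obtain
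\[
\frac\mu2\|x-x^*\|^2+\Gamma\le\Gap_\theta(x,y)+\eta\|x-x^*\|+\eta\sqrt{2\Gamma/\mu}+\ip{b}{y-y'}.
\]
The two terms with $\eta$ sum to at most $\frac\mu4\|x-x^*\|^2+\Gamma/4+3\eta^2/\mu$. The last term is at most $2R\|b\|$. By \eqref{growth}, it is also at most $\Gamma/4+2\|b\|^2/\alpha$. Rearranging and using \eqref{growth} again proves the claim.
\end{proof}

We now describe the inner solver. Let $\ell(x,y)=\hat f(x)+\ip{y}{\hat h(x)}$ with $\hat f$ and $\hat h$ affine, and let $J$ be the Jacobian of $\hat h$. Given $(w_0,\lambda_0)\in X\times Y$ and an integer $S\ge1$, set $\gamma=2/(\mu S)$ and $c=1/(\gamma(1+\|J\|^2))$. For $s=0,\dots,S-1$, compute
\begin{equation}\label{lalm}
\begin{aligned}
\hat\lambda_s&=\Pi_Y\big(\lambda_s+c\hat h(w_s)\big),\\
w_{s+1}&=\Pi_X\Big(\frac{w_s+\gamma\beta w_0-\gamma(\nabla\hat f+J^T\hat\lambda_s)}{1+\gamma\beta}\Big),\\
\lambda_{s+1}&=\Pi_Y\big(\lambda_s+c\hat h(w_{s+1})\big).
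\end{aligned}
\end{equation}
This is one proximal gradient step on an augmented Lagrangian with penalty $c$, followed by a multiplier update. The output $\mathrm{LALM}(\ell,w_0,\lambda_0,S)$ is the average $(x^+,y^+)$ of the pairs $(w_{s+1},\hat\lambda_s)$.

\begin{lemma}\label{lem:lalm}
Let $\mathcal M(x,y)=\ell(x,y)+\frac\beta2\|x-w_0\|^2$. For all $(x,y)\in X\times Y$,
\[
\mathcal M(x^+,y)-\mathcal M(x,y^+)+\frac\beta2\|x-x^+\|^2\le\frac\mu4\|x-w_0\|^2+\frac{2R^2(1+\|J\|^2)}{\mu S^2}.
\]
\end{lemma}
\begin{proof}
The function $\varphi(w)=\max_{\lambda\in Y}\{\ip{\lambda}{\hat h(w)}-\|\lambda-\lambda_s\|^2/(2c)\}$ has a $1/\gamma$-Lipschitz gradient, which equals $J^T\hat\lambda_s$ at $w_s$. At $w_{s+1}$ the strongly concave maximand is maximized by $\lambda_{s+1}$. Hence
\[
\ip{y}{\hat h(w_{s+1})}+\frac{\|y-\lambda_{s+1}\|^2-\|y-\lambda_s\|^2}{2c}\le\varphi(w_{s+1})\le\ip{\hat\lambda_s}{\hat h(w_{s+1})}+\frac{\|w_{s+1}-w_s\|^2}{2\gamma}.
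\]
The point $w_{s+1}$ minimizes the $(\beta+1/\gamma)$-strongly convex function $\mathcal M(\cdot,\hat\lambda_s)+\|\cdot-w_s\|^2/(2\gamma)$ over $X$. Combining the two facts gives
\begin{multline*}
\mathcal M(w_{s+1},y)-\mathcal M(x,\hat\lambda_s)+\frac\beta2\|x-w_{s+1}\|^2\\
\le\frac{\|x-w_s\|^2-\|x-w_{s+1}\|^2}{2\gamma}+\frac{\|y-\lambda_s\|^2-\|y-\lambda_{s+1}\|^2}{2c}.
\end{multline*}
Average over $s$, and use Jensen's inequality and $\|y-\lambda_0\|^2\le2R^2$.
\end{proof}

\section{CVALM: Control-variate augmented Lagrangian method}\label{sec:cvalm}

Let $F'(x,\xi)$ and the rows of $H'(x,\xi)$ be measurable selections of subgradients, and let $h'$ be the Jacobian of $h$. Write $\Delta=(F-f,H-h)$ and $\Delta'=(F'-\nabla f,H'-h')$ for the noise.

\begin{assumption}\label{as:noise}
$H(x^*,\xi)$ and $\Delta'(x^*,\xi)$ have finite second moments, and for some $L\ge0$ and $\nu\in(0,1]$,
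\[
\E\|\Delta'(x,\xi)-\Delta'(w,\xi)\|^2\le L^2\|x-w\|^{2\nu}\qquad\forall\,x,w\in O.
\]
\end{assumption}

The integrands may be nonsmooth. For example, $(\ip{\zeta}{x}-\zeta_0)_+$ satisfies the H\"older condition with $\nu=1/2$ when $\zeta$ is bounded and $\zeta_0$ has a bounded conditional density given $\zeta$.

The mean of a subgradient is a subgradient of the mean, so $\E\Delta'=0$. Integrating $\Delta'$ along a segment gives
\begin{equation}\label{taylor}
\E\|\Delta(x,\xi)-\Delta(w,\xi)-\Delta'(w,\xi)(x-w)\|^2\le L^2\|x-w\|^{2+2\nu}.
\end{equation}

The sampled linearization of $l$ at $w$ is
\[
\ell_{w,\xi}(x,y)=\ip{F'(w,\xi)}{x}+\ip{y}{H(w,\xi)+H'(w,\xi)(x-w)},
\]
and $\ell_{w,\mathcal B}$ denotes its average over a batch $\mathcal B$. Algorithm \ref{alg} applies a control variate to these functions as a whole. For a large budget $N$, it uses
\[
T=\lceil\log N\rceil,\qquad K=1+\Big\lceil\frac{6\beta}\mu\log N\Big\rceil,\qquad B=\Big\lfloor\frac{N}{(T+1)(K+1)\log N}\Big\rfloor,
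\]
and $N'=N-(T(K+1)+K)B\ge N-N/\log N$.

\begin{algorithm}[ht]
\caption{Control-Variate Augmented Lagrangian Method}\label{alg}
\begin{algorithmic}
\STATE Given $\mu,\beta,R,N$, choose any $z\in X$.
\FOR{epoch $i=0,1,\dots,T$}
\STATE Draw a fresh batch $\mathcal A$, of size $B$ if $i<T$ and of size $N'$ if $i=T$.
\STATE Compute $\ell_{z,\mathcal A}$ and set $(x^0,y^0)=(z,0)$.
\FOR{$k=0,1,\dots,K-1$}
\STATE Draw a fresh batch $\mathcal B$ of size $B$ and set $\ell^k=\ell_{z,\mathcal A}+\ell_{x^k,\mathcal B}-\ell_{z,\mathcal B}$.
\STATE $(x^{k+1},y^{k+1})=\mathrm{LALM}(\ell^k,x^k,y^k,B)$.
\ENDFOR
\STATE $z=x^K$.
\ENDFOR
\RETURN $(x_N,y_N)=(x^K,y^K)$.
\end{algorithmic}
\end{algorithm}

Each of the $N$ samples is evaluated at no more than two points and then discarded. The method stores $\mathcal O(nM)$ numbers, performs at most $N/\log N$ steps \eqref{lalm} in total, and has no stopping criterion.

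\subsection{Convergence analysis of CVALM}

Up to an additive constant, $\ell_{w,\xi}-\E\ell_{w,\xi}=\tau_{\theta(w,\xi)}$, where the tilt $\theta(w,\xi)$ has the components
\[
a=F'(w,\xi)-\nabla f(w),\qquad A=H'(w,\xi)-h'(w),\qquad b=H(w,\xi)-h(w)+A(x^*-w).
\]
Write $\theta(\xi)=\theta(x^*,\xi)=(a(\xi),A(\xi),b(\xi))$ for the noise at the solution. Put $\sigma_1^2=\E(\|a(\xi)\|^2+R^2\|A(\xi)\|^2)$, $\sigma_0^2=\E\|b(\xi)\|^2$ and
\[
\omega(N)=\frac{\sigma_1^2}{\mu^2N}+\min\Big\{\frac{\sigma_0^2}{\alpha\mu N},\frac{R\sigma_0}{\mu\sqrt N}\Big\}.
\]
In a given epoch, let $\bar\theta$ be the mean of $\theta(\xi)$ over $\mathcal A$. By Lemma \ref{lem:stab}, every random pair $(x,y)\in X\times Y$ satisfies
\begin{equation}\label{meanstab}
\E\Big(\|x-x^*\|^2+\frac\alpha\mu\dist(y,Y^*)^2\Big)\le\frac4\mu\E\Gap_{\bar\theta}(x,y)+24\,\omega(|\mathcal A|).
\end{equation}
In this subsection, $C$ and $N_0$ denote constants that depend only on $\mu$, $\beta$, $R$, $D_X$, $L$, $\nu$ and $\sup_{x\in X}\E\|H'(x,\xi)\|^2$. In particular, they do not depend on $\alpha$.

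\begin{lemma}\label{lem:epoch}
Suppose that Assumptions \ref{as:basic} and \ref{as:noise} hold and $N\ge N_0$. An epoch that starts at $z$ satisfies
\[
\E\Gap_{\bar\theta}(x^K,y^K)\le CB^{-\nu/2}\varrho,\qquad\text{where}\quad\varrho=\E\|z-x^*\|^2+\omega(B)+1/B.
\]
\end{lemma}
\begin{proof}
Put $\epsilon=B^{-\nu/2}$. Up to a constant, $\ell^k$ is the exact linearization of $l$ at $x^k$ plus $\tau_{\bar\theta}+\tau_\delta$. Here $\delta=(\delta_a,\delta_A,\delta_b)$ is a signed sum of three batch means of $\theta(w,\xi)-\theta(\xi)$, with $w\in\{z,x^k\}$. Each batch has at least $B$ samples and is drawn after its $w$ is determined.

Condition on $w$ and let $r=\|w-x^*\|$. By Assumption \ref{as:noise}, the $(a,A)$-part of such a batch mean has second moment at most $L^2r^{2\nu}/B$. By \eqref{taylor}, its $b$-part has first moment at most $Lr^{1+\nu}/\sqrt B$. Substituting $r=t/\sqrt B$ shows that
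\[
r^{2\nu}/B\le\epsilon^2(r^2+1/B),\qquad r^{1+\nu}/\sqrt B\le\epsilon(r^2+1/B).
\]
Therefore $\zeta_k=\eta(\delta)^2/\epsilon+R\|\delta_b\|$ satisfies
\[
|\tau_\delta(x,y)|\le\epsilon\|x-x^*\|^2+\zeta_k\ \text{ on }X\times Y,\qquad\E\zeta_k\le C\epsilon\big(\varrho+\E\|x^k-x^*\|^2\big).
\]

For $y\in Y$, the function $l(\cdot,y)$ exceeds its linearization at $x^k$ by an amount between $\frac\mu2\|\cdot-x^k\|^2$ and $\frac\beta2\|\cdot-x^k\|^2$. So Lemma \ref{lem:lalm} gives, for all $(x,y)\in X\times Y$,
\begin{equation}\label{onestep}
\begin{aligned}
l_{\bar\theta}(x^{k+1},y)-l_{\bar\theta}(x,y^{k+1})\le{}&\Big(\frac\beta2-\frac\mu4\Big)\|x-x^k\|^2-\frac\beta2\|x-x^{k+1}\|^2\\
&+\epsilon\|x-x^*\|^2+\epsilon\|x^{k+1}-x^*\|^2+\chi_k,
\end{aligned}
\end{equation}
where $\chi_k=2\zeta_k+2R^2(1+\|J\|^2)/(\mu B^2)$. Since $\E\|J\|^2\le C$ and $B^{-2}\le\epsilon/B$, the bound on $\E\zeta_k$ also holds for $\E\chi_k$.

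First let $(x,y)$ be a saddle point of $l_{\bar\theta}$. The left side of \eqref{onestep} is then at least $\frac\mu2\|x^{k+1}-x(\bar\theta)\|^2$, and \eqref{meanstab} gives $\E\|x(\bar\theta)-x^*\|^2\le24\,\omega(B)$. Thus $u_k=\E\|x^k-x(\bar\theta)\|^2$ satisfies
\[
\frac{\beta+\mu}2u_{k+1}\le\Big(\frac\beta2-\frac\mu4\Big)u_k+C\epsilon(u_k+u_{k+1}+\varrho).
\]
For $N\ge N_0$ we have $C\epsilon\le\mu/4$, so $(1+\frac\mu{2\beta})u_{k+1}\le u_k+C\epsilon\varrho$. It follows that $u_k\le e^{-k\mu/(3\beta)}D_X^2+C\epsilon\varrho$. For $k\ge K-1$ the exponential is at most $N^{-2}\le\epsilon\varrho$. Hence $u_{K-1}+u_K\le C\epsilon\varrho$.

Now take $k=K-1$ and an arbitrary $(x,y)$ in \eqref{onestep}. Use
\[
\|x-x^k\|^2-\|x-x^{k+1}\|^2\le2\|x-x^k\|\,\|x^{k+1}-x^k\|
\]
and $\|x-x^*\|^2\le2\|x-x^k\|^2+2\|x^k-x^*\|^2$. We may assume $2\epsilon\le\mu/8$. Maximizing over $\|x-x^k\|$ gives
\[
\Gap_{\bar\theta}(x^K,y^K)\le\frac{2\beta^2}\mu\|x^K-x^{K-1}\|^2+2\epsilon\|x^{K-1}-x^*\|^2+\epsilon\|x^K-x^*\|^2+\chi_{K-1}.
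\]
Each term has expectation at most $C\epsilon\varrho$.
\end{proof}

\begin{theorem}\label{thm:rate}
Suppose that Assumptions \ref{as:basic} and \ref{as:noise} hold, and let $\bar\theta$ refer to the last epoch. For $N\ge N_0$,
\begin{align}
\E\Big(\|x_N-x^*\|^2+\frac\alpha\mu\dist(y_N,Y^*)^2\Big)&\le50\,\omega(N)+N^{-1-\nu/3},\label{rate}\\
\E\|x_N-x(\bar\theta)\|^2&\le N^{-\nu/3}\big(\omega(N)+1/N\big).\label{track}
\end{align}
In particular, if $X$ is a polytope, then $\E\|x_N-x^*\|^2$ and $\E\dist(y_N,Y^*)^2$ are $\mathcal O(1/N)$, with constants that depend on the problem.
\end{theorem}
\begin{proof}
Let $e_i=\E\|z-x^*\|^2$ at the start of epoch $i$. For $i<T$, Lemma \ref{lem:epoch} and \eqref{meanstab} give
\[
e_{i+1}\le CB^{-\nu/2}e_i+C(\omega(B)+1/B).
\]
For $N\ge N_0$ the coefficient of $e_i$ is at most $1/3$. Since $3^{-T}\le1/N$, we get $e_T\le C(\omega(B)+1/B)$. Moreover $\omega(B)\le(N/B)\,\omega(N)$. In the last epoch, therefore,
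\[
\frac4\mu\E\Gap_{\bar\theta}(x_N,y_N)\le CB^{-\nu/2}\frac NB\big(\omega(N)+1/N\big)\le N^{-\nu/3}\big(\omega(N)+1/N\big)
\]
for $N\ge N_0$, because $N/B\le C\log^3N$. This implies \eqref{track}. Together with \eqref{meanstab} and $\omega(N')\le2\omega(N)$, it implies \eqref{rate}. The last statement follows from Lemma \ref{lem:growth}.
\end{proof}

The bound \eqref{rate} is $\mathcal O(N^{-1/2})$ uniformly in $\alpha$. Its joint dependence on $\alpha$ and $N$ cannot be improved, even for two affine constraints with a uniform Slater margin.

\begin{proposition}\label{prop:lower}
Let $\alpha\in[0,1]$, $t=\max\{\alpha,N^{-1/2}\}^{1/2}$ and $\delta=1/(2\sqrt N)$. Consider
\[
X=[-2,2]^2,\qquad F=\tfrac12\|x\|^2-x_2,\qquad H_{1}=x_2+tx_1-\xi,\qquad H_2=x_2-tx_1+\xi,
\]
where $\xi$ has law $\mathcal N(\delta,1)$ or $\mathcal N(-\delta,1)$. Both problems satisfy Assumptions \ref{as:basic} and \ref{as:noise} and \eqref{growth}, with $\mu=1$, $R=2$, $L=\sigma_1=0$ and $\sigma_0^2=2$. On one of them, any given estimator based on $N$ samples has mean squared error at least $\frac18\min\{1/(\alpha N),N^{-1/2}\}$.
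\end{proposition}
\begin{proof}
The solutions are $(\pm\delta/t,0)$. Their multipliers satisfy $y_1+y_2=1$ and $y_1-y_2=\mp\delta/t^2$, and $\delta/t^2\le1/2$. On $Y$, the function $-g$ is quadratic with Hessian eigenvalues $2t^2$ and $2$, so \eqref{growth} holds. The two sample laws have Kullback--Leibler divergence $1/2$, and hence total variation distance at most $1/2$. The squared distances from any point to the two solutions sum to at least $2\delta^2/t^2$. So the average of the two risks is at least $\delta^2/(2t^2)=1/(8Nt^2)$.
\end{proof}

\section{Asymptotic efficiency of CVALM and SAA}\label{sec:eff}

Throughout this section, Assumptions \ref{as:basic} and \ref{as:noise} and the following assumption are in force. Constants may now depend on the problem.

\begin{assumption}\label{as:slater}
$X$ is a polytope, and $f$ and $h$ are twice differentiable at $x^*$. There is $x^\circ\in X$ with $s^\circ:=-\max_jh_j(x^\circ)>0$, and $R>(f(x^\circ)-f^*)/s^\circ$.
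\end{assumption}

Every multiplier satisfies $f^*\le f(x^\circ)-s^\circ\|y\|_1$, so the polytope $Y^*$ is now the whole multiplier set. Let $\Sigma$ be the covariance of $\theta(\xi)$ and $\mathcal E$ its range, so that $\theta(\xi)\in\mathcal E$ almost surely. Let $Z\sim\mathcal N(0,\Sigma)$ and $Z_N=N^{-1/2}\sum_{i\le N}\theta(\xi_i)$.

\subsection{The common limit law}

Let $\mathcal T$ be the tangent cone of $X$ at $x^*$. Put $p(y)=\nabla_xl(x^*,y)$ and $Y_0=\{y\in Y:\ip{y}{h(x^*)}=0\}$. Then $Y^*$ consists of the $y\in Y_0$ for which $\ip{p(y)}{\cdot}\ge0$ on $\mathcal T$. By linear programming duality,
\begin{equation}\label{lp}
v(b):=\max_{y\in Y^*}\ip{y}{b}=\min_{d\in\mathcal T}\ \max_{y\in Y_0}\ \{\ip{p(y)}{d}+\ip{y}{b}\}.
\end{equation}
Let $Y^*(b)$ be the face of maximizers on the left, and $\mathcal D(b)$ the set of minimizers on the right. The set $\mathcal D(b)$ is a nonempty polyhedron with a fixed constraint matrix, whose right-hand sides are $0$ or $v(b)-\ip yb$ for vertices $y$ of $Y_0$. By Hoffman's bound it is Lipschitz in $b$ for the Hausdorff distance.

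For a face $\mathcal F$ of $Y^*$, define
\[
q_\theta(d,y)=\ip{a+A^Ty}{d}+\tfrac12\ip{d}{\nabla^2_{xx}l(x^*,y)d},\qquad
d_{\mathcal F}(\theta)=\argmin_{d\in\mathcal D(b)}\ \max_{y\in\mathcal F}\ q_\theta(d,y).
\]
The objective is $\mu$-strongly convex, and $\mathcal D(b)$ contains a point of norm $\mathcal O(\|b\|)$. So $d_{\mathcal F}$ is continuous and positively homogeneous, and $\|d_{\mathcal F}(\theta)\|\le C\|\theta\|$. We set
\[
d(\theta)=d_{Y^*(b)}(\theta).
\]

Consider the subspaces $\{\theta\in\mathcal E:\ip{y-y'}{b}=0\}$ for vertices $y,y'$ of $Y^*$. Those different from $\mathcal E$ are called \emph{walls}. They cut $\mathcal E$ into finitely many relatively open convex cones, called \emph{cells}. On each cell, the face $Y^*(b)$ is constant and $v$ is linear.

The formula for $d$ goes back to Shapiro \cite{S88}; see also \cite{BS}. We prove the version with varying directions that we need.

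\begin{lemma}\label{lem:dir}
If $\theta$ lies in a cell and $\theta_t\to\theta$ in $\mathcal E$ as $t\downarrow0$, then $(x(t\theta_t)-x^*)/t\to d(\theta)$.
\end{lemma}
\begin{proof}
Write $b_t$ for the last component of $\theta_t$. Let $\mathcal F=Y^*(b)$, $d=d(\theta)$ and $q^*=\max_{\mathcal F}q_\theta(d,\cdot)$. Uniformly over bounded $e$ and $y\in Y$,
\begin{equation}\label{expand}
l_{t\theta_t}(x^*+te,y)=f^*+\ip{y}{h(x^*)}+t\big(\ip{p(y)}{e}+\ip{y}{b_t}\big)+t^2q_\theta(e,y)+o(t^2).
\end{equation}
Let $Y_1$ be the face of $Y_0$ on which $\ip{p(y)}{d}+\ip yb=v(b)$, and let $\mathcal T_1=\mathcal T+\R d$ be the tangent cone of $\mathcal T$ at $d$. The $y\in Y_1$ with $\ip{p(y)}{\cdot}\ge0$ on $\mathcal T_1$ are exactly the points of $\mathcal F$. By linear programming duality, some $u\in\mathcal T_1$ therefore satisfies
\[
\max_{y\in Y_1}\ \{\ip{p(y)}{u}+q_\theta(d,y)\}=q^*.
\]
Choose $d_t\in\mathcal D(b_t)$ with $d_t\to d$, and take $e=d_t+tu$. Since $X$ is polyhedral, $x^*+te\in X$ for small $t$. In \eqref{expand}, the vertices of $Y$ outside $Y_1$ are strictly suboptimal at order $1$ or at order $t$. Hence
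\begin{equation}\label{upper}
\min_X\phi_{t\theta_t}\le f^*+tv(b_t)+t^2q^*+o(t^2).
\end{equation}

By Lemmas \ref{lem:growth} and \ref{lem:stab}, $e_t=(x(t\theta_t)-x^*)/t\in\mathcal T$ is bounded. Let $\bar e$ be a cluster point. Comparing the terms of order $t$ in \eqref{expand} and \eqref{upper} for $y\in Y_0$ gives $\bar e\in\mathcal D(b)$. For $y\in\mathcal F$ and small $t$, we have $\ip{p(y)}{e_t}\ge0$ and $\ip{y}{b_t}=v(b_t)$. So the terms of order $t^2$ give $q_\theta(\bar e,y)\le q^*$. Uniqueness of the minimizer yields $\bar e=d$.
\end{proof}

The next lemma passes from tilts to general convex perturbations. It uses the convexity lemma \cite{Pol}: random convex functions on an open convex set that converge pointwise in probability to a finite deterministic limit converge in probability uniformly on compact subsets.

\begin{lemma}\label{lem:transfer}
Let $f_N$ and $h_{N,j}$ be random convex functions on $O$ that converge pointwise in probability to $f$ and $h_j$, and let $l_N$ be their Lagrangian. Suppose that $\theta_N=O_P(N^{-1/2})$ and that, for all $e\in\R^n$ and $y\in Y$,
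\begin{equation}\label{rem}
N\big[(l_N-l_{\theta_N})(x^*+e/\sqrt N,y)-f_N(x^*)+f^*\big]=o_P(1).
\end{equation}
Then problem \eqref{nlp} with the data $(f_N,h_N)$ is feasible with probability tending to one, and its solutions are within $o_P(N^{-1/2})$ of $x(\theta_N)$.
\end{lemma}
\begin{proof}
Fix a vertex $y$ of $Y$. The convex functions
\[
e\mapsto N\big[l(x^*+e/\sqrt N,y)-l(x^*,y)\big]-\sqrt N\ip{p(y)}{e}
\]
lie between $0$ and $\beta\|e\|^2/2$. So every subsequence has a further subsequence that converges locally uniformly. Adding the left side of \eqref{rem} to these functions leaves them convex. By the convexity lemma, \eqref{rem} thus holds uniformly over bounded $e$.

Let $\phi_N=\max_Yl_N=f_N+R\max\{0,\max_jh_{N,j}\}$. We have shown that, up to a constant, $\phi_N-\phi_{\theta_N}=o_P(1/N)$ on balls of radius $\mathcal O(N^{-1/2})$ about $x^*$. By Lemmas \ref{lem:growth} and \ref{lem:stab}, $x(\theta_N)-x^*=O_P(N^{-1/2})$. Since $\phi_{\theta_N}$ is $\mu$-strongly convex and $\phi_N$ is convex, every minimizer $x$ of $\phi_N$ over $X$ is within $o_P(N^{-1/2})$ of $x(\theta_N)$.

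Suppose that $\delta=\max_jh_{N,j}(x)>0$, and let $s_N=-\max_jh_{N,j}(x^\circ)$, which tends to $s^\circ$. The point $(s_Nx+\delta x^\circ)/(s_N+\delta)$ is feasible. Comparing its value of $\phi_N$ with that of $x$ gives $Rs_N\le f_N(x^\circ)-f_N(x)$. The right side tends to $f(x^\circ)-f^*<Rs^\circ$, so this event has vanishing probability. Outside it, the minimizers of $\phi_N$ are exactly the solutions of the constrained problem.
\end{proof}

\begin{theorem}\label{thm:saa}
Suppose that Assumptions \ref{as:basic}, \ref{as:noise} and \ref{as:slater} hold. Let $x_N^{\rm SAA}$ solve the SAA problem built from the same $N$ samples as $x_N$, and let it be any point of $X$ if that problem is infeasible. Then
\[
\sqrt N(x_N-x^*)=d(Z_N)+o_P(1),\qquad\sqrt N(x_N^{\rm SAA}-x^*)=d(Z_N)+o_P(1),
\]
and both converge in law to $d(Z)$.
\end{theorem}
\begin{proof}
By \eqref{track} and Lemma \ref{lem:growth}, $x_N=x(\bar\theta)+o_P(N^{-1/2})$. Since $N'/N\to1$, we have $\sqrt N\bar\theta=Z_N+o_P(1)$.

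For SAA, take $\theta_N=Z_N/\sqrt N$. The left side of \eqref{rem} is a sum of $N$ independent centered terms, and by \eqref{taylor} its variance is $\mathcal O(N^{-\nu})$. So $x_N^{\rm SAA}=x(\theta_N)+o_P(N^{-1/2})$.

Finally, $(\sqrt N\bar\theta,Z_N)$ converges in law to $(Z,Z)$, and $Z$ lies in a cell almost surely. The claims follow from Lemma \ref{lem:dir} and the extended continuous mapping theorem \cite[Theorem 18.11]{vdV}.
\end{proof}

\subsection{The optimal local risk}

Whether this limit law is optimal depends on the jumps of $d$ across the walls. Let $Z'$ be an independent copy of $Z$, and consider the stationary process $Z(s)=Z\cos s+Z'\sin s$. Almost surely it meets each wall twice per period. Define
\[
\mathcal J=\frac1{2\pi}\,\E\sum_{s\in[0,2\pi)}\big\|d(Z(s+))-d(Z(s-))\big\|^2,\qquad\Psi(s)=\E\big\|d(Z(s))-d(Z(0))\big\|^2,
\]
where $d(Z(s\pm))$ are the one-sided limits along the path. For indicator functions, the link between such a noise sensitivity $\Psi$ and Gaussian perimeter is classical \cite{Led}. The difficulty here is that we only have a H\"older bound of order $1/2$ for $d$ inside a cell. We must show that this contributes no more to $\Psi$ than a smooth function would.

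\begin{lemma}\label{lem:sens}
As $s\downarrow0$, $\Psi(s)=\mathcal Js+o(s)$. If $\mathcal J=0$, then $\Psi(s)=\mathcal Is^2+o(s^2)$ for a finite constant $\mathcal I$, which is positive unless $d(Z)=0$ almost surely.
\end{lemma}
\begin{proof}
\emph{Step 1: an inequality within a cell.} On a cell with face $\mathcal F$, we can write $\mathcal D(b)=\{d:W_1d\le W_2b\}$ with fixed matrices. For $\theta$ in the cell, let $(d,y)$ be a saddle point of $q_\theta$ on $\mathcal D(b)\times\mathcal F$, so that $d=d(\theta)$. Let $\lambda\ge0$ be a multiplier for the linear constraints. By Carath\'eodory's theorem, $\lambda$ can be supported on linearly independent rows of $W_1$, and then $\|\lambda\|\le C\|\theta\|$. These conditions are semialgebraic, so $(y,\lambda)$ can be chosen measurably in $\theta$.

Put $\mathcal L_\theta(d,y,\lambda)=q_\theta(d,y)+\ip{\lambda}{W_1d-W_2b}$. If $(d',y',\lambda')$ corresponds to $\theta'$ in the same cell, then
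\[
\mathcal L_\theta(d,y',\lambda')+\frac\mu2\|d-d'\|^2\le\mathcal L_\theta(d',y,\lambda).
\]
Add the same inequality with the roles exchanged. With $V(\theta)=(0,\,yd^T,\,-W_2^T\lambda)$, the result is
\[
\mu\|d-d'\|^2\le\ip{V(\theta)-V(\theta')}{\theta-\theta'}+\ip{a-a'+(A-A')^T(y+y')}{d'-d}.
\]
Thus $\|V(\theta)\|\le C\|\theta\|$, and by Young's inequality,
\begin{equation}\label{mono}
\frac\mu2\|d(\theta)-d(\theta')\|^2\le\ip{V(\theta)-V(\theta')}{\theta-\theta'}+C\|\theta-\theta'\|^2
\end{equation}
whenever $\theta$ and $\theta'$ lie in the same cell.

\emph{Step 2: arcs that meet no wall.} Let $\zeta^2=\|Z\|^2+\|Z'\|^2$. This quantity is invariant under shifts of the process, and $\|Z(s)-Z(0)\|\le\zeta s$. Let $\Omega_s$ be the event that the process meets a wall during $[0,s]$. The number of crossings per period is bounded, so averaging over shifts gives $\E(\zeta^2;\Omega_s)\le Cs$.

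The pair $(Z(0),Z(s))$ is exchangeable, and $\E(Z(s)\mid Z(0))=Z(0)\cos s$. Therefore
\[
\E\ip{V(Z(s))-V(Z(0))}{Z(s)-Z(0)}=2(1-\cos s)\,\E\ip{V(Z)}{Z}=\mathcal O(s^2).
\]
The event $\Omega_s$ contributes at most $Cs\,\E(\zeta^2;\Omega_s)=\mathcal O(s^2)$ in absolute value to the left side. By \eqref{mono}, the complement of $\Omega_s$ thus contributes $\mathcal O(s^2)$ to $\Psi(s)$.

\emph{Step 3: arcs that meet a wall.} By stationarity, the contribution of $\Omega_s$ to $\Psi(s)$ is
\begin{equation}\label{cross}
\frac1{2\pi}\,\E\int_0^{2\pi}\big\|d(Z(u+s))-d(Z(u))\big\|^2\,\mathbf 1\{\text{a wall is met during }[u,u+s]\}\,du .
\end{equation}
The integral divided by $s$ is at most $C\zeta^2$, and it converges to the sum of the squared jumps. Dominated convergence gives $\Psi(s)=\mathcal Js+o(s)$.

If $\mathcal J=0$, the path has no jumps almost surely. Applying \eqref{mono} between consecutive crossings bounds the squared difference in \eqref{cross} by $C\zeta^2s$. Hence \eqref{cross} and $\Psi(s)$ are $\mathcal O(s^2)$. Let $w_k$ be the squared $L^2$ norm of the Hermite component of degree $k$ of $d(Z)$. Then $\Psi(s)=2\sum_kw_k(1-\cos^ks)$. By monotone convergence, $\Psi(s)/(2-2\cos s)$ tends to $\mathcal I=\sum_kkw_k$, which is therefore finite. It vanishes only if $d(Z)$ is constant, and by homogeneity that constant is zero.
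\end{proof}

As in the regular theory \cite{DR,vdV}, estimators must be compared on distributions near $P$, since the constant estimator $x^*$ is perfect at $P$. Let $\psi=\Sigma^+\theta(\xi)$, where $\Sigma^+$ is the pseudoinverse. Let $\psi_N$ be $\psi\mathbf 1\{\|\psi\|\le N^{1/4}\}$ minus its mean. For $u\in\mathcal E$, define
\[
dP_{N,u}=\big(1+N^{-1/2}\ip{u}{\psi_N}\big)\,dP\quad\text{if }\|u\|\le\log N,\qquad P_{N,u}=P\quad\text{otherwise}.
\]
These densities tend to $1$ uniformly. So for large $N$, problem \eqref{nlp} under $P_{N,u}$ is strictly feasible and strongly convex. Denote its solution by $x^*_{N,u}$.

Let $\pi_r=\mathcal N(0,r^2\Sigma)$. The \emph{local risk} of a sequence of estimators $\hat x_N$, possibly randomized, is
\[
\mathcal R_r(\hat x_N)=\lim_{Q\to\infty}\ \liminf_{N\to\infty}\int\E_{N,u}\min\big\{N\|\hat x_N-x^*_{N,u}\|^2,\ Q\big\}\,\pi_r(du),
\]
where $\E_{N,u}$ refers to $N$ independent samples from $P_{N,u}$. The benchmark is
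\[
\rho(r)=\E\big\|d(U)-\E(d(U)\mid U+Z)\big\|^2,\qquad U\sim\pi_r\text{ independent of }Z.
\]

We also define an averaged method. Fix $m\ge1$. Each of the $m$ lowest binary digits of the sample index splits the $N$ samples into two halves. Run CVALM on each of these $2m$ halves, and let $x_N^{(m)}$ be the average of the outputs. The runs can share one pass over the data.

\begin{theorem}\label{thm:eff}
Suppose that Assumptions \ref{as:basic}, \ref{as:noise} and \ref{as:slater} hold and that $d(Z)$ is not almost surely zero. Every sequence of estimators satisfies $\mathcal R_r(\hat x_N)\ge\rho(r)$ for all $r>0$. Moreover, $\mathcal R_r(x_N)=\mathcal R_r(x_N^{\rm SAA})$, and the following hold as $r\to\infty$.
\begin{itemize}
\item[(a)] If $\mathcal J=0$, then
\[
\rho(r)\to\mathcal I,\qquad\frac{\mathcal R_r(x_N^{\rm SAA})}{\rho(r)}\to1,\qquad\frac{\mathcal R_r(x_N^{(m)})}{\rho(r)}\to1.
\]
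\item[(b)] If $\mathcal J>0$, then
\[
\frac{\rho(r)}r\to\frac{\mathcal J}{\sqrt2},\qquad\frac{\mathcal R_r(x_N^{\rm SAA})}{\rho(r)}\to\sqrt2,\qquad\frac{\mathcal R_r(x_N^{(m)})}{\rho(r)}\to1+\frac{2-\sqrt2}{2m}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Step 1: the local problems.} Fix $u$ in a cell. The tilt
\[
\theta_N=N^{-1/2}\,\E\big(\theta(\xi)\ip{u}{\psi_N}\big)
\]
lies in $\mathcal E$. Since $\psi_N\to\psi$ in $L^2$, we have $\sqrt N\theta_N\to u$. For the expectations under $P_{N,u}$, the Cauchy--Schwarz inequality and \eqref{taylor} bound the left side of \eqref{rem} by $\mathcal O(N^{-\nu/2})$. Lemmas \ref{lem:dir} and \ref{lem:transfer} give
\begin{equation}\label{target}
\sqrt N(x^*_{N,u}-x^*)\to d(u).
\end{equation}
A second-order expansion of the logarithm shows that the likelihood ratio of the $N$ samples is $\Lambda(u,Z_N)+o_P(1)$, where
\[
\Lambda(u,z)=\exp\big(\ip{u}{\Sigma^+z}-\tfrac12\ip{u}{\Sigma^+u}\big).
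\]

\emph{Step 2: the lower bound.} Define
\[
\varphi_Q(z)=\inf_{e\in\R^n}\int\min\{\Lambda(u,z),Q\}\,\min\{\|e-d(u)\|^2,Q\}\,\pi_r(du).
\]
This function is bounded and continuous. By Step 1 and bounded convergence, the integral in the definition of $\mathcal R_r$ is at least $\E\varphi_Q(Z_N)-o(1)$, which tends to $\E\varphi_Q(Z)$. As $Q\to\infty$, near-minimizers $e$ remain bounded for fixed $z$. So, by Fatou's lemma, $\varphi_Q(z)$ increases to $\inf_e\int\Lambda(u,z)\|e-d(u)\|^2\pi_r(du)$. The expectation of this limit at $z=Z$ is $\rho(r)$.

\emph{Step 3: the risks of the three methods.} By contiguity and Le Cam's third lemma \cite[Chapter 6]{vdV}, the expansions in Theorem \ref{thm:saa} remain valid under $P_{N,u}$, and the Gaussian limits are shifted by $u$. With \eqref{target}, this gives
\[
\mathcal R_r(x_N)=\mathcal R_r(x_N^{\rm SAA})=\E\|d(U+Z)-d(U)\|^2 .
\]
Under $P$, the $2m$ half-sample means of $\theta(\xi)$, multiplied by $\sqrt N$, converge jointly to Gaussian vectors $G_1,\dots,G_{2m}$, each with covariance $2\Sigma$. Complementary halves are independent, so $G_i-G_j$ has covariance $4\Sigma$ for them. Any other two distinct halves share $N/4+\mathcal O(1)$ samples, and then $G_i-G_j$ has covariance $2\Sigma$. Put $d_i=d(U+G_i)$. The same argument gives
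\begin{equation}\label{half}
\mathcal R_r(x_N^{(m)})=\E\Big\|\frac1{2m}\sum_id_i-d(U)\Big\|^2=\frac1{2m}\sum_i\E\|d_i-d(U)\|^2-\frac1{8m^2}\sum_{i,j}\E\|d_i-d_j\|^2 .
\end{equation}

\emph{Step 4: large $r$.} By Lemma \ref{lem:sens}, $\Psi(s)\sim c\,s^\kappa$ with $c>0$. Here $(c,\kappa)=(\mathcal I,2)$ in case (a), and $(c,\kappa)=(\mathcal J,1)$ in case (b). By homogeneity, for $t,t'>0$,
\[
\E\|d(tZ(0))-d(t'Z(s))\|^2=tt'\,\Psi(s)+(t-t')^2\,\E\|d(Z)\|^2 .
\]
Suppose that $t^2$ and $t'^2$ are $r^2+\mathcal O(1)$, that $s\in[0,\pi]$, and that the covariance of $tZ(0)-t'Z(s)$ tends to $k\Sigma$ with $k>0$. Then $t-t'=\mathcal O(1/r)$ and $s\sim\sqrt k/r$. So the last display is asymptotic to
\begin{equation}\label{pair}
c\,r^{2-\kappa}k^{\kappa/2}.
\end{equation}

Every pair of distinct arguments of $d$ in Step 3 has this form. Also, $\rho(r)=\frac12\E\|d(U)-d(U')\|^2$, where $U'$ is a conditionally independent copy of $U$ given $U+Z$. This pair has the same form, and $U-U'$ has covariance $\frac{2r^2}{1+r^2}\Sigma$. Hence
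\[
\rho(r)\sim c\,r^{2-\kappa}\,2^{\kappa/2-1},\qquad\mathcal R_r(x_N^{\rm SAA})\sim c\,r^{2-\kappa}.
\]
The double sum in \eqref{half} has $2m$ terms with $k=4$ and $2m(2m-2)$ terms with $k=2$. By \eqref{pair},
\[
\frac{\mathcal R_r(x_N^{(m)})}{\rho(r)}\to2-\frac{2m-2}{2m}-\frac{2^{\kappa/2}}{2m}=1+\frac{2-2^{\kappa/2}}{2m}.
\]
Setting $\kappa=2$ and $\kappa=1$ proves (a) and (b).
\end{proof}

If $d$ is linear, then $\mathcal I=\E\|d(Z)\|^2$, and (a) is the classical efficiency statement. Problem \eqref{example} belongs to case (b), because $d$ jumps by $|A_1-A_2|$ across the wall $b_1=b_2$. In that case even $m=1$, which only splits the sample in two, lowers the ratio from $\sqrt2$ to $2-1/\sqrt2<1.3$. The last result relates the two cases to the multipliers and to the critical cone
\[
\mathcal C=\{e\in\mathcal T:\ \ip{\nabla f(x^*)}{e}\le0,\ \ \ip{\nabla h_j(x^*)}{e}\le0\text{ whenever }h_j(x^*)=0\}.
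\]

\begin{proposition}\label{prop:crit}
Suppose that Assumptions \ref{as:basic}, \ref{as:noise} and \ref{as:slater} hold.
\begin{itemize}
\item[(a)] If the multiplier is unique, or if the constraints are deterministic, then $\mathcal J=0$.
\item[(b)] If the multiplier is not unique, $\Sigma$ is nonsingular and $\mathcal C\ne\{0\}$, then $\mathcal J>0$.
\end{itemize}
\end{proposition}
\begin{proof}
In (a) there are no walls.

For (b), choose an edge $[y,y']$ of $Y^*$ and a vector $b$ with $Y^*(b)=[y,y']$. Near $b$, the maximizing face is $\{y\}$ on one side of the corresponding wall and $\{y'\}$ on the other. By \eqref{lp}, $\mathcal D(b)+\mathcal C\subset\mathcal D(b)$, so $\mathcal D(b)$ contains two points $e\ne e'$. Since $y\ne y'$, there is a pair $(a,A)$ with
\[
a+A^Ty=-\nabla_{xx}^2l(x^*,y)\,e,\qquad a+A^Ty'=-\nabla_{xx}^2l(x^*,y')\,e'.
\]
For $\theta=(a,A,b)$ we get $d_{\{y\}}(\theta)=e\ne e'=d_{\{y'\}}(\theta)$. By continuity, $d$ jumps across this wall throughout a neighborhood of $\theta$. Since $\Sigma$ is nonsingular, the process $Z(s)$ crosses the wall in that neighborhood with positive probability.
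\end{proof}

\section{Conclusions}\label{sec:concl}

For smooth strongly convex programs over a polytope with H\"older continuous gradient noise, the existence of a multiplier is enough for an augmented Lagrangian method to reach the error $\mathcal O(1/N)$, even with sampled constraints. Under Slater's condition and twice differentiability, the method reproduces SAA in one pass. In locally averaged risk, SAA is then either optimal or worse than optimal by the factor $\sqrt2$, and averaging over half-samples makes this loss arbitrarily small.

Some questions remain. The method needs $\mu$, $\beta$, $R$ and $N$ in advance, evaluates some samples at two points, and uses batch sizes chosen to keep the proofs short. The efficiency theorem concerns the risk averaged over local perturbations; we have not determined the exact constant for the worst perturbation. Semidefinite constraints, for which Lemma \ref{lem:growth} is not available, are also not covered.

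\end{document}
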